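# Evolvability of Real Functions by Local Mutations

Claude

*Autonomous unpublished manuscript*

We give a short proof of P. Valiant's theorem that one mutation algorithm evolves linear and fixed-degree polynomial functions for all convex loss functions and all distributions. The original proof makes evolution simulate the ellipsoid method. Here the genome is a list of coefficients, a mutation changes one of them by one unit, and the creature uses its coefficients with a small random error. The error smooths the fitness landscape enough that every genome of poor performance has a beneficial mutation. The analysis needs only the definition of convexity and Hoeffding's inequality.

Additional Key Words and Phrases: Evolvability, convex loss, randomized smoothing

## 1. INTRODUCTION

Darwin's explanation of adaptation rests on the accumulation of small changes, each useful when it appears. Whether this works efficiently depends on the fitness landscape. Even a convex landscape, which has no false optima, can have points far from the optimum at which almost every small change is harmful. One way past such points is to equip evolution with memory and a powerful optimization algorithm. This article shows that a little imprecision in how a creature carries out its genetic instructions is enough.

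### 1.1. The Evolvability Model

In the model of L. Valiant [2009], a genome encodes a function from environmental conditions to responses. A parent produces a pool of mutated offspring, and each is tested on random conditions against an unknown ideal response. One that does noticeably better than the parent, if there is one, becomes the next parent. A class of ideal functions is *evolvable* if this process approximates each of them, from any starting genome, with polynomial resources.

P. Valiant [2014] extended the model to functions $\mathbb{R}^n\to\mathbb{R}^m$. His main result (Theorem 4.5 there) is that a single mutation algorithm evolves fixed-degree polynomials with bounded coefficients, for every bounded convex loss and every distribution on a ball.

### 1.2. Results

We give a new proof of that theorem, stated below as Theorem 3.2.

The original proof adapts a simulation of Feldman [2009]. It reduces evaluations of the loss to threshold queries, has selection answer one query per generation, and records the answers in the genome. Random restarts deal with initial genomes that contain a false record. The algorithm being simulated is the ellipsoid method for approximately evaluated convex functions [Lovász 1986].

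Our proof has no simulation, record, restarts, or outside optimization theorem. It has three steps.

1. Adding the difference of two dice rolls to each coefficient makes the second differences of the expected loss small (Lemma 3.3).
2. If the expected loss is large, convexity gives a coordinate step that goes steeply uphill. By the first step, the opposite step goes downhill (Lemma 3.4).
3. Selection therefore lowers the loss in every generation until it is small, and then keeps it small.

We do not reprove the general reduction from weak optimization [P. Valiant 2014, Theorem 4.4], which the polynomial theorem no longer needs. Nor do we address that article's conjecture on wide-scale random noise.

### 1.3. Related Issues

The closest earlier results are direct analyses for smooth losses. P. Valiant [2014, Section 3] treats the quadratic loss, and credits Feldman in a footnote with the observation that mutations along coordinate axes suffice there. Feldman [2011] uses such mutations for halfspaces with a margin. Angelino and Kanade [2014] evolve sparse linear functions under the quadratic loss. Nock and Nielsen [2017] use steps along a fixed generating set for twice-differentiable Bregman divergences. These analyses do not cover the absolute loss on real-valued targets, and we know of no earlier proof for all convex losses that avoids the simulation.

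Our ingredients are familiar in other settings. Averaging a function over cubes, known as Steklov smoothing, is a classical tool of nonsmooth optimization [Gupal 1977]. For later uses of random smoothing, see Duchi et al. [2012] and Nesterov and Spokoiny [2017]. We shrink the domain to make room for the noise as Flaxman et al. [2005] do. It is well known that coordinate search succeeds on smooth functions and can stall on nonsmooth ones [Kolda et al. 2003]. Biologists have observed that variability in development smooths fitness landscapes [Frank 2011]. Our third step is essentially the "strictly beneficial neighborhood" argument of Kanade et al. [2010], which we give in full.

What we add is the placement of the smoothing inside the hypothesis. Nature's own fitness test then computes the smoothed loss, and the mutator has nothing to estimate or remember.

## 2. DEFINITIONS AND FRAMEWORK

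### 2.1. Motivation: Creases in a Convex Landscape

Consider $F(y_1,y_2)=2|y_1-y_2|+|y_1+y_2|$. Up to scale, this is the expected absolute loss of a linear function against the target $0$, under a distribution on two points. The point $(1,1)$ is far from optimal. Yet changing either coordinate by $\eta$ adds $2|\eta|$ to the first term and removes at most $|\eta|$ from the second. The difficulty is the crease along $y_1=y_2$, where a step and its opposite both go uphill.

Now let the creature perturb its coefficients by noise much wider than one mutation step. It seldom lands within a step of the crease, so opposite steps have nearly opposite effects on its average loss. If the noise is also narrow compared with the range of the coefficients, it costs little accuracy.

### 2.2. Definitions

We restate the model of P. Valiant [2014, Section 2.2]. As in his proof of the theorem (his Section 4), a genome may represent a *probabilistic* function, which uses fresh coins on each input. Throughout, $0<\epsilon<1$.

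*Definition 2.1.* A *loss function* is a map $L:\mathbb{R}^m\times\mathbb{R}^m\to[0,\infty)$ with $L(y,y)=0$. For a target $f$ and a distribution $D$, the *performance* of a hypothesis $h$ is
$$L\mathsf{Perf}_{f,D}(h)=\mathbf{E}\,[L(f(x),h(x))],$$
where the expectation is over $x\leftarrow D$ and the coins of $h$. The *empirical performance* is the average of $s$ independent samples of this loss.

*Definition 2.2.* Given $\epsilon$, a *mutation algorithm* consists of a set $R$ of finite strings, called genomes, and a randomized Turing machine $M$. Each genome represents a hypothesis. The machine maps genomes to genomes in time polynomial in $n$, $m$, and $1/\epsilon$.

*Definition 2.3.* The *selection rule* $\mathsf{SelNB}[L,t,p,s]$ runs $M$ independently $p$ times on the parent $w$. It computes an empirical performance $v(\cdot)$ for each distinct genome among the parent and the offspring. An offspring $w'$ is *beneficial* if $v(w')\le v(w)-t$, and *neutral* if $|v(w')-v(w)|<t$. The survivor is a beneficial offspring if there is one, otherwise a neutral offspring if there is one, and otherwise $w$. Within a category, it is chosen with probability proportional to its frequency in the pool.

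*Definition 2.4.* A mutation algorithm *evolves* a class $C$ over a set of distributions $\mathcal D$ with respect to $L$ if there are $1/t,p,s,g$, polynomially bounded in $n,m,1/\epsilon$, with the following property. For all $n,m,\epsilon$, all $f\in C$ and $D\in\mathcal D$, every initial genome in $R$, and every $g'\ge g$, the survivor of generation $g'$ has performance at most $\epsilon$ with probability at least $1-\epsilon$.

Fix a positive integer $d$ and a number $r>0$. From now on, $C$ is the class of polynomials $\mathbb{R}^n\to\mathbb{R}^m$ of degree at most $d$ whose $k=m\binom{n+d}{d}$ coefficients lie in $[-r,r]$. The set $\mathcal D$ consists of all distributions on the ball of radius $r$ in $\mathbb{R}^n$.

*Definition 2.5.* Let $b=b(n,m)$ be a polynomial with positive integer values. A loss $L$ is *$b$-bounded* if $L(f(x),h(x))\le b$ for all $f,h\in C$ and all $x$ in the ball of radius $r$.

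This is the boundedness hypothesis of P. Valiant's Theorem 4.4, from which his Theorem 4.5 is deduced. Like his algorithm, ours is built from $d,r,b,n,m,\epsilon$ and knows nothing else about $L$, $D$, or $f$. Section 4 shows that the bound $b$ cannot be dropped from either the hypothesis or the algorithm.

## 3. A DIRECT APPROACH FOR ALL CONVEX LOSSES

Let $q=\lceil 3b/\epsilon\rceil$, and let $N$ be the least power of two with
$$N\ge 8kq^2 .$$
We measure coefficients in units of $r/(qN)$. For $y$ in the cube $K=[-qN,qN]^k$, let $h_y$ be the polynomial with coefficient vector $\frac{r}{qN}\,y$. Thus $C=\{h_y:y\in K\}$. Write $e_1,\dots,e_k$ for the standard basis of $\mathbb{R}^k$.

*Definition 3.1.* The *noisy coefficient* algorithm $(R,M)$ is defined as follows.

- The genomes are the vectors $w\in\mathbb{Z}^k$ with $\|w\|_\infty\le (q-1)N$.
- On input $x$, the creature with genome $w$ outputs $h_{w+\xi}(x)$. The coordinates of $\xi$ are independent, and each is the difference of two independent uniform draws from $\{1,\dots,N\}$.
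- The mutator $M$ picks one of the $2k$ steps $\pm e_i$ at random and adds it to $w$. If the result is not a genome, it returns $w$.

We use only that each step is picked with probability at least $1/(4k)$. So $M$ can choose its step by reducing a random $\lceil\log_2 2k\rceil$-bit number modulo $2k$, and it runs in polynomial time.

**THEOREM 3.2** (P. Valiant [2014, Theorem 4.5]). *For any constants $d$ and $r$ and any polynomial $b$, the noisy coefficient algorithm evolves $C$ over all distributions on the ball of radius $r$, with respect to every convex $b$-bounded loss function. The same parameters $t,p,s,g$ serve for all these losses, and $g=O(k^2b^4/\epsilon^4)$.*

Fix such a loss $L$, a distribution $D$, and a target $f=h_{y^*}$ with $y^*\in K$. Define
$$F(y)=L\mathsf{Perf}_{f,D}(h_y),\qquad G(y)=\mathbf{E}_\xi\,[F(y+\xi)].$$
For each $x$, the vector $h_y(x)$ is linear in $y$. Hence $F:K\to[0,b]$ is convex, and $F(y^*)=0$.

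Since $\|\xi\|_\infty\le N-1$, the function $G$ is defined on the real cube $\|y\|_\infty\le(q-1)N+1$, which contains $w\pm e_i$ for every genome $w$. As an average of translates of $F$, it is convex there and takes values in $[0,b]$. The performance of the genome $w$ is exactly $G(w)$.

We first show that the noise removes creases.

**LEMMA 3.3.** *For every genome $w$ and every $i$,*
$$G(w+e_i)-2G(w)+G(w-e_i)\le \frac{2b}{N^2}.$$

PROOF. Condition on all coordinates of $\xi$ except the $i$th, and let $\xi'$ be $\xi$ with that coordinate set to $0$. For $|j|\le N$, put $\varphi(j)=F(w+\xi'+je_i)\in[0,b]$.

The probability that $\xi_i=j$ is $\pi(j)=\max(N-|j|,0)/N^2$. This function is piecewise linear, with corners only at $-N$, $0$, and $N$. The conditional value of the left-hand side is therefore
$$\sum_{j=-N}^{N}\bigl(\pi(j-1)-2\pi(j)+\pi(j+1)\bigr)\varphi(j)=\frac{\varphi(-N)-2\varphi(0)+\varphi(N)}{N^2}\le\frac{2b}{N^2}.$$
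Averaging over $\xi'$ proves the lemma. □

Convexity now supplies an improving mutation.

**LEMMA 3.4.** *If a genome $w$ has $G(w)>2b/q$, then one of the vectors $w\pm e_i$ is a genome with performance at most $G(w)-2b/N^2$.*

PROOF. Let $u=(1-\frac1q)y^*$. We have $u+\xi=(1-\frac1q)y^*+\frac1q(q\xi)$ and $q\xi\in K$. Convexity gives $F(u+\xi)\le b/q$ for every $\xi$, and so $G(u)\le b/q$.

Write $w-u=\sum_i a_i\sigma_i$, where $a_i=|w_i-u_i|\le 2qN$ and $\sigma_i\in\{e_i,-e_i\}$. The identity
$$\Bigl(1+\sum_i a_i\Bigr)w=u+\sum_i a_i\,(w+\sigma_i)$$
expresses $w$ as a convex combination of $u$ and the points $w+\sigma_i$. Since $G$ is convex,
$$\sum_{i=1}^k a_i\bigl(G(w+\sigma_i)-G(w)\bigr)\ \ge\ G(w)-G(u)\ >\ \frac bq .$$
Some term of this sum exceeds $b/(kq)$. For that $i$, we have $a_i>0$ and
$$G(w+\sigma_i)-G(w)>\frac{b}{2kq^2N}\ge\frac{4b}{N^2}.$$
By Lemma 3.3,
$$G(w-\sigma_i)-G(w)\le\frac{2b}{N^2}-\frac{4b}{N^2}=-\frac{2b}{N^2}.$$

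It remains to check that $w-\sigma_i$ is a genome. If $\sigma_i=e_i$, then $w_i>u_i\ge-(q-1)N$. As $w_i$ is an integer, $w_i-1\ge-(q-1)N$. The case $\sigma_i=-e_i$ is symmetric. □

Finally, we check that selection detects an improvement of this size. We use the inequality of Hoeffding [1963]: the average of $s$ independent $[0,b]$-valued variables differs from its mean by more than $\tau$ with probability at most $2\exp(-2s\tau^2/b^2)$.

PROOF OF THEOREM 3.2. Set
$$t=b/N^2,\qquad g=2N^2,\qquad \lambda=\ln(8kg/\epsilon),$$
and take any integer-valued polynomials $p\ge4k\lambda$ and $s\ge8N^4\lambda$. Since $d$ is constant and $N=O(kb^2/\epsilon^2)$, such polynomials exist, and $1/t$ and $g$ are polynomially bounded.

Call a generation *typical* if each of the $2k$ steps is picked at least once, and each of the at most $2k+1$ empirical performances is within $t/4$ of its mean. A given step is missed with probability at most $(1-\frac1{4k})^p\le e^{-\lambda}$. A given estimate fails with probability at most $2\exp(-s/(8N^4))\le2e^{-\lambda}$. So, whatever the parent, a generation is atypical with probability at most $(6k+2)e^{-\lambda}\le\epsilon/g$.

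Consider a typical generation with parent $w$ and survivor $w'$. Every observed difference in performance is within $t/2$ of the true difference.

*Case 1: $G(w)>2b/q$.* By Lemma 3.4, the pool contains an offspring whose true improvement is at least $2t$, and this offspring is classed as beneficial. The survivor is therefore beneficial too, so $G(w')\le G(w)-t/2$.

*Case 2: $G(w)\le2b/q$.* The selection rule always gives $v(w')<v(w)+t$. Hence $G(w')\le 2b/q+3t/2\le3b/q\le\epsilon$.

In both cases,
$$G(w')\le\max\{G(w)-t/2,\ \epsilon\}.$$

Now let $g'\ge g$. With probability at least $1-\epsilon$, generations $g'-g+1,\dots,g'$ are all typical. Whichever genome enters the first of them has performance at most $b$. The survivor of the last then has performance at most $\max\{b-gt/2,\ \epsilon\}=\epsilon$. □

We note two by-products. First, since $\mathbf{E}[\xi]=0$, convexity gives $F(w)\le G(w)$. The deterministic polynomial $h_w\in C$ written in the final genome therefore also has loss at most $\epsilon$.

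Second, Case 1 shows that with probability at least $1-\epsilon$, the loss falls by at least $t/2$ in every generation until it first reaches $\epsilon$. Thus the algorithm is *strictly monotonic* in the sense of Kanade et al. [2010]. The original construction is not, because its restarts discard the progress already made.

## 4. THE ROLE OF THE BOUND ON THE LOSS

This section concerns only the statement of the theorem and is not used in its proof. The original wording speaks of a "single" algorithm and a loss "bounded on the radius $r$ ball", leaving $b$ implicit. The original construction does use $b$, for instance to set the depth of its binary searches and the length of its restarts. Two examples show that the statement must be read with $b$ given, as in Definition 2.5.

**PROPOSITION 4.1.** *(i) There is a convex loss, bounded when its arguments lie in the unit ball, for which $C$ is not evolvable with $d=r=1$.*

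*(ii) No one mutation algorithm evolves $C$ for all the losses $B\|y-y'\|$, $B=1,2,\dots$.*

PROOF. (i) Take $L(y,y')=e^{\|y-y'\|}-1$, $m=1$, and $\epsilon=1/4$. Let $D$ put mass $e^{-\sqrt n/2}$ on $(1,\dots,1)/\sqrt n$ and the rest on the origin. Consider the two targets $\pm\sum_i x_i$. The performances of any hypothesis against them sum to at least $e^{-\sqrt n/2}(e^{\sqrt n}-1)$, so for large $n$ no hypothesis is within $\epsilon$ of both.

With probability $1-o(1)$, all the polynomially many samples drawn in $g$ generations equal the origin, where the targets agree. The two runs can then be coupled to coincide. Their success probabilities thus sum to at most $1+o(1)$, and cannot both be at least $3/4$.

(ii) Take $n=m=1$ and $\epsilon=1/2$. Let $D$ be concentrated at the origin, and fix an initial genome. The running time of $M$ is now bounded by a constant, so only some finite number $J$ of genomes can ever occur.

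For large $B$, there are $J+1$ constant targets in $[-r,r]$ at pairwise distances greater than $1/B$. By the triangle inequality, no hypothesis has performance at most $1/2$ against two of them. Some target is therefore never approximated. □
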